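# The Weyl–Heisenberg ensemble in an external field: Wigner energies, transport costs and holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weyl–Heisenberg ensembles are hyperuniform determinantal processes on $\mathbb R^d$, indexed by a window $g$. Their basic example, the Ginibre ensemble, is a Coulomb gas. We ask which energy governs the others on large scales. If $g$ decays faster than exponentially in phase space, we prove that the free energy density in a bounded, slowly varying field is the cumulant generating function of the reflected Wigner distribution of $g$. The resulting large deviation rate function determines $g$ up to a shift and a phase, and is quadratic only for Gaussians. For stronger fields, we assume that the tail of the spectrogram of $g$ obeys a large deviation principle with exponent $\beta$. If $\beta<2$, the free energy is that of an optimal transport problem, a convex hole of size $R$ has probability $\exp(-(c+o(1))R^{d+\beta})$ with explicit $c$, and the planar Jancovici–Lebowitz–Manificat law fails. For isotropic Gaussian tails, the free energy is that of a Ginibre ensemble with independently displaced points. In the higher Landau levels the displacement vanishes, and convex holes have the same leading cost as in the Ginibre ensemble.

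*Keywords:* Weyl–Heisenberg ensemble, large deviations, Wigner distribution, hole probability, higher Landau levels.

## 1. Introduction

Hyperuniformity means that typical density fluctuations are small on large scales. It does not say how hard it is to produce a large one. For the Ginibre ensemble this is known, because its points are charges with logarithmic repulsion: a large fluctuation costs its electrostatic energy.

Abreu, Pereira, Romero and Torquato [1] placed the Ginibre ensemble, together with the higher Landau levels, in the family of *Weyl–Heisenberg (WH) ensembles*. They proved that the whole family has number variance of surface order, as the plasma does. The definition of a WH ensemble, however, involves a window function and no interaction potential. It is therefore natural to ask: *what replaces the Coulomb energy for a general window, and when is a WH ensemble still a Coulomb gas on large scales?*

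Earlier results of this kind rely on analyticity or on rotational symmetry. For the Gaussian window, there are large deviation principles for the finite ensembles [3, 5] and hole asymptotics for general domains [2, 7]. In higher Landau levels, Shirai [22] studied counts in discs and annuli. Fenzl and Lambert [10] proved that counts in discs follow the Coulomb law of Jancovici, Lebowitz and Manificat [14] in every level. Central limit theorems for smooth statistics are in [13, 21].

For general windows, the closest results concern eigenvalues of concentration operators. Oldfield [20] found two-term asymptotics at a fixed spectral threshold, with a coefficient that involves the Wigner distribution. Marceca and Romero [17] obtained upper bounds valid for small thresholds; see also [18]. These results do not identify large deviation rates.

We answer the question by computing free energies in external potentials, and find three behaviours.

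* **Bounded fields.** For windows with superexponential decay, the ensemble behaves as a nonlinear dielectric whose energy density is the Cramér transform of the reflected Wigner distribution, although that distribution need not be positive. Locally, the field turns the process into another WH ensemble (Theorem 3.1 and Corollary 3.2).
* **Strong fields, heavy tails.** If the spectrogram of the window has a regular tail of exponent $\beta<2$ (Definition 4.1), electrostatics is replaced by optimal transport (Theorems 4.3 and 4.4).
* **Strong fields, Gaussian tails.** If that tail is $e^{-\pi\kappa|y|^2}$ on the logarithmic scale, with $0<\kappa\le1$, the ensemble behaves as a Ginibre ensemble with Gaussian displacements (Theorem 5.1). In the plane, an empty disc of radius $R$ then has probability
$$\exp\Big(-\Big(\frac{\pi^2}{12}\kappa(2+\kappa)+o(1)\Big)R^4\Big).$$

Section 2 sets up the Laplace functional, and Sections 3–5 treat the three cases. Section 6 applies them to holes and to the Landau levels. Section 7 concludes.

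## 2. Laplace functionals of Weyl–Heisenberg ensembles

### 2.1. Time-frequency analysis

We refer to [11, 12] for the standard facts used here. Let $d=2m$, and let $D_R\subset\mathbb R^d$ be the centred open ball of radius $R$. For $z=(z_1,z_2)\in\mathbb R^m\times\mathbb R^m$ and $f,g\in L^2(\mathbb R^m)$, put
$$\pi(z)g(t)=e^{2\pi i z_2\cdot t}g(t-z_1),\qquad V_gf(z)=\langle f,\pi(z)g\rangle .$$
The orthogonality relations read
$$\langle V_gf,V_{g'}f'\rangle=\langle f,f'\rangle\overline{\langle g,g'\rangle}.\tag{2.1}$$

A *window* is a unit vector $g$. The orthogonal projection $K_g=V_gV_g^*$ onto the range $\mathcal V_g$ of $V_g$ has kernel $K_g(z,w)=\langle\pi(w)g,\pi(z)g\rangle$. The WH ensemble $\mathcal X_g$ is the determinantal process with this kernel. It is stationary with intensity one, and its law is unchanged when $g$ is replaced by $\pi(z)g$. We write $\mathcal X_g(u)=\sum_{z\in\mathcal X_g}u(z)$, and $\mathcal X_g(\Omega)$ for the number of points in $\Omega$. The window $\gamma(t)=2^{m/4}e^{-\pi|t|^2}$ gives the Ginibre ensemble, a name we use in every dimension.

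For a bounded function $a$, let $T^g_a=V_g^*aV_g$. Then $T_1^g=1$. If $a\in L^1$, then $T^g_a$ is of trace class, with trace $\int a$. Call $a$ *admissible* if it is bounded, $\inf a>0$ and $a-1\in L^1$. For admissible $a$ and bounded $\Omega$, the Fredholm formulas for determinantal processes [23] give
$$\mathcal L_g(a):=\log\mathbb E\prod_{z\in\mathcal X_g}a(z)=\log\det T_a^g,\qquad \mathbb P(\mathcal X_g(\Omega)=0)=\det(1-T^g_{1_\Omega}).$$
If $S,T$ are positive invertible operators and $S-1$, $T-1$ are of trace class, concavity of $\log\det$ gives
$$\log\det S-\log\det T\le\operatorname{tr}\big(T^{-1}(S-T)\big).\tag{2.2}$$

### 2.2. Comparison with independent displacements

Let $G(z)=|V_\gamma\gamma(z)|^2=e^{-\pi|z|^2}$. Given a window $g$, let $Y$ be a random vector whose density is the spectrogram $|V_g\gamma|^2$, and put
$$\tilde a(z)=\mathbb E\,a(z+Y).$$
The next lemma combines the Berezin–Lieb inequalities [4, 16] with a known convolution identity.

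**Lemma 2.1.** *For all $f,h\in L^2(\mathbb R^m)$,*
$$|V_hf|^2*G=|V_\gamma f|^2*|V_h\gamma|^2.\tag{2.3}$$
*In particular, $T^g_{a*G}=T^\gamma_{\tilde a}$ for bounded $a$. If $a,b$ are admissible and $b(z+y)\le a(z)$ for all $z$ and all $|y|\le\ell$, then*
$$\int\log\tilde b-C_de^{-\ell^2}\frac{\|a-1\|_1+\|b-1\|_1}{\inf a}\le\mathcal L_g(a)\le\int\log\tilde a.\tag{2.4}$$

*Proof.* We have $V_{\pi(\zeta)h}\pi(\zeta)f=\chi_\zeta V_hf$, where $\chi_\zeta$ runs over all characters of $\mathbb R^d$. By (2.1),
$$\int|V_hf|^2\,\overline{\chi_\zeta}=V_ff(\zeta)\overline{V_hh(\zeta)}.$$
Thus the two sides of (2.3) have the same Fourier transform.

Since $\langle T^g_a\pi(z)\gamma,\pi(z)\gamma\rangle=\tilde a(z)$, Jensen's inequality gives
$$\mathcal L_g(a)=\int\langle(\log T_a^g)\pi(z)\gamma,\pi(z)\gamma\rangle\,dz\le\int\log\tilde a.$$
If $(e_k)$ is an orthonormal eigenbasis of $T^\gamma_{\tilde b}$, then $\sum_k|V_\gamma e_k|^2=1$. Jensen's inequality now gives
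$$\mathcal L_g(b*G)=\sum_k\log\int\tilde b\,|V_\gamma e_k|^2\ge\int\log\tilde b.$$
Finally, (2.2) shows that $\mathcal L_g(b*G)-\mathcal L_g(a)\le\|(b*G-a)_+\|_1/\inf a$, and
$$(b*G-a)_+(z)\le\int_{|y|>\ell}|b(z+y)-a(z)|\,G(y)\,dy.$$
Integrating in $z$ completes the proof. ∎

## 3. Bounded fields and the Wigner distribution

### 3.1. Tilted windows

Let $\mathcal E$ be the class of $f$ for which $V_\gamma f$ decays faster than every exponential. If $f,h\in\mathcal E$, then $V_hf$ also decays in this way, because $|V_hf|\le|V_\gamma f|*|V_h\gamma|$.

For $p\in\mathbb R^d$, the self-adjoint operator $A_p=p_1\cdot t+(2\pi i)^{-1}p_2\cdot\nabla$ satisfies
$$\pi(z)^*A_p\pi(z)=A_p+p\cdot z.\tag{3.1}$$
The function $e^{A_p}\gamma$ is a multiple of a time-frequency shift of $\gamma$. Hence the expansion $f=\int V_\gamma f(z)\pi(z)\gamma\,dz$ shows that $e^{A_p}$ preserves $\mathcal E$.

For a window $g\in\mathcal E$ with Wigner distribution $W_g$, define
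$$g^p=\frac{e^{-A_p/2}g}{\|e^{-A_p/2}g\|},\qquad \Lambda_g(p)=\log\|e^{-A_p/2}g\|^2=\log\int e^{-p\cdot z}W_g(z)\,dz.$$
The last equality is the marginal property of $W_g$. Differentiation gives
$$\partial_t^2\Lambda_g(tp)=\|A_ph-\langle A_ph,h\rangle h\|^2,\qquad h=g^{tp}.\tag{3.2}$$

Although $W_g$ may change sign, the smooth function $\Lambda_g$ is convex. Indeed, $[A_p,A_{p'}]$ is an imaginary scalar, so $e^{-A_p/2}e^{-A_{p'}/2}$ and $e^{-A_{p+p'}/2}$ differ by a phase on $\mathcal E$. The Cauchy–Schwarz inequality then gives midpoint convexity.

Shifting $g$ adds a linear function to $\Lambda_g$. In this section we centre $g$ so that $\nabla\Lambda_g(0)=0$.

### 3.2. The free energy

**Theorem 3.1.** *Let $g\in\mathcal E$ be a window, let $\phi$ be a real Lipschitz function with compact support, and put $u_R=R\phi(\cdot/R)$. Then*
$$\lim_{R\to\infty}R^{-d}\Big(\log\mathbb E\,e^{\mathcal X_g(u_R)}-\int u_R\Big)=\int_{\mathbb R^d}\Lambda_g(\nabla\phi(x))\,dx.\tag{3.3}$$
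*If $\phi$ is differentiable at $x$, then the ensemble reweighted by $e^{\mathcal X_g(u_R)}$ and translated by $-Rx$ converges in distribution to the WH ensemble with window $g^{\nabla\phi(x)}$.*

*Proof.* **Step 1: an exact formula.** Write $u=u_R$ and $F(t)=\log\det T^g_{e^{tu}}$ for $0\le t\le1$. With $U=e^{tu/2}V_g$, the orthogonal projection onto $e^{tu/2}\mathcal V_g$ is $P=U(U^*U)^{-1}U^*$. Differentiating the determinant, we get $F(0)=0$, $F'(0)=\int u$ and
$$F''(t)=\operatorname{tr}(Pu^2P)-\operatorname{tr}(PuPuP)=\|(1-P)uP\|_{HS}^2.$$

We use exponential conjugation, as in Combes and Thomas [8]. Put
$$Q=e^{tu/2}K_ge^{-tu/2},\qquad B=uQ-Qu.$$
The idempotent $Q$ has the same range as $P$, so $PQ=Q$ and $QP=P=PQ^*$. This gives the Kerzman–Stein formula [15]
$$P=Q(1+Q-Q^*)^{-1},\qquad\|(1+Q-Q^*)^{-1}\|\le1,\tag{3.4}$$
where the bound holds because $Q-Q^*$ is skew-adjoint. It also gives $(1-P)uP=(1-P)BP$.

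Let $k_w=\overline{Q(w,\cdot)}$ and $b_w=B(\cdot,w)$ be the columns of the kernels of $Q^*$ and $B$. Then
$$F''(t)=\langle(1-P)BPQ^*,B\rangle_{HS}=\int\langle(1-P)BPk_w,b_w\rangle\,dw.\tag{3.5}$$

**Step 2: uniform bounds.** The functions $u$ and $\phi$ have the same Lipschitz constant $L$. Therefore
$$|Q(z,w)|+|B(z,w)|\le(1+L|z-w|)\,e^{L|z-w|/2}\,|V_gg(z-w)|.\tag{3.6}$$
The right side is independent of $R$ and $t$, and decays faster than every exponential. Thus $\|Q\|$, $\|B\|$ and $\|k_w\|$ are uniformly bounded.

The kernel $B(z,w)$ vanishes when both points lie outside $\operatorname{supp}u$. Hence $\|b_w\|\le Ce^{-\operatorname{dist}(w,\operatorname{supp}u)}$. For $R\ge1$, the integrand in (3.5) at $w=Rx$ is therefore bounded in modulus by $Ce^{-\operatorname{dist}(x,\operatorname{supp}\phi)}$.

**Step 3: the local limit.** Let $\phi$ be differentiable at $x$, and put $p=\nabla\phi(x)$. There is a character $\chi$ such that
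$$K_g(z+Rx,w+Rx)=\chi(z)K_g(z,w)\overline{\chi(w)}.$$
Also, $P,Q,B$ are unchanged when a constant is added to $u$. So the integrand at $Rx$ equals the integrand at $0$ for the potential $u(Rx+\cdot)-u(Rx)$. This potential converges pointwise to $\ell(z)=p\cdot z$.

By (3.6) and dominated convergence, the recentred operators $Q,Q^*,B$ converge strongly, and the vectors $k_w,b_w$ converge in norm, to the objects built from $\ell$. By (3.4), $P$ converges strongly to the orthogonal projection onto the range of the limit $Q_\infty$.

By (3.1),
$$Q_\infty(z,w)=\langle\pi(w)e^{tA_p/2}g,\ \pi(z)e^{-tA_p/2}g\rangle.$$
In other words, $Q_\infty=V_hV_{h'}^*$, where $h=g^{tp}$, $h'\in\mathcal E$ and $\langle h,h'\rangle=1$. Since $V_{h'}^*$ is onto, the limit of $P$ is $K_h$. The limits of $k_0$ and $b_0$ are $V_{h'}h$ and $\ell V_hh'$. By (2.1), $K_hV_{h'}h=V_hh$. The integrand therefore tends to
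$$\big\langle(1-K_h)(\ell V_hh),\ (1-K_h)(\ell V_hh')\big\rangle.$$

For $f\in\mathcal E$, (3.1) gives $\ell V_hf=V_h(A_pf)-V_{A_ph}f$. Consequently
$$(1-K_h)(\ell V_hf)=-V_{h^\perp}f,\qquad h^\perp=A_ph-\langle A_ph,h\rangle h.$$
By (2.1) and (3.2), the limit of the integrand is $\langle h,h'\rangle\|h^\perp\|^2=\partial_t^2\Lambda_g(tp)$.

Rademacher's theorem and Step 2 now allow us to pass to the limit in
$$R^{-d}\big(F(1)-F'(0)\big)=\int_0^1(1-t)R^{-d}F''(t)\,dt,$$
which proves (3.3).

Finally, take $t=1$. For bounded $v$ with compact support,
$$\det T^g_{e^{u+v}}\big/\det T^g_{e^u}=\det\big(1+P(e^v-1)P\big).$$
So the reweighted process is determinantal with kernel $P$, as in [6]. After recentring, $P(z,w)=\langle Pk_w,k_z\rangle$ converges boundedly and pointwise to $K_h(z,w)$. By Hadamard's inequality, the Fredholm series of the Laplace functionals converge. This proves the last assertion. ∎

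Let $\Lambda_g^*$ be the Legendre transform of $\Lambda_g$.

**Corollary 3.2.** *For a centred window $g\in\mathcal E$, the random distributions*
$$\nu_R=R\Big(R^{-d}\sum_{z\in\mathcal X_g}\delta_{z/R}-dx\Big)$$
*satisfy a large deviation principle in the weak topology of distributions, with speed $R^d$ and good rate function*
$$\mathcal I_g(\nu)=\inf\Big\{\int\Lambda_g^*(v(x))\,dx:\ v\in L^1_{\rm loc}(\mathbb R^d;\mathbb R^d),\ -\operatorname{div}v=\nu\Big\}.$$

*Proof.* We use the projective Gärtner–Ellis theorem [9, Corollary 4.6.11]. If the limiting logarithmic Laplace functional is finite and differentiable on every finite-dimensional space of test functions, this theorem gives a large deviation principle on the algebraic dual, with the Legendre transform as good rate function. The functional (3.3) qualifies. It remains to identify its transform.

The function $\Lambda_g^*$ is nonnegative, convex, lower semicontinuous and superlinear. By the Dunford–Pettis theorem, the sublevel sets of $v\mapsto\int\Lambda_g^*(v)$ are weakly compact in $L^1_{\rm loc}$. So $\mathcal I_g$ is convex and lower semicontinuous. Its Legendre transform is
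$$\sup_v\int\big(v\cdot\nabla\phi-\Lambda_g^*(v)\big)=\int\Lambda_g(\nabla\phi),$$
with the supremum attained at $v=\nabla\Lambda_g(\nabla\phi)$. The Fenchel–Moreau theorem identifies the rate function as $\mathcal I_g$. As it is finite only on distributions, the principle restricts to that space. ∎

**Remark 3.3.** For the planar Ginibre ensemble, $\Lambda_\gamma^*(v)=2\pi|v|^2$, and $\mathcal I_\gamma$ is the logarithmic energy. In general, *$\mathcal I_g$ determines the centred window up to a phase, and it is quadratic exactly when $g$ is the exponential of a quadratic polynomial.*

To see this, let $\Psi$ be smooth, with $\Psi(0)=0$ and $\nabla\Psi(0)=0$. Suppose that $\int\Psi(\nabla\phi)=0$ for all test functions. By mollification, the same holds for compactly supported Lipschitz functions. Use finer and finer sawtooth functions with slopes $p$ and $-\epsilon p$, cut off near the boundary of a cube. This gives $\epsilon\Psi(p)+\Psi(-\epsilon p)=0$, and letting $\epsilon\to0$ shows that $\Psi=0$.

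With $\Psi=\Lambda_g-\Lambda_{g'}$, we find that $\mathcal I_g$ determines $\Lambda_g$, hence $W_g$. With $\Psi=\Lambda_g(t\,\cdot)-t^2\Lambda_g$, we find that $\mathcal I_g$ is quadratic only if $\Lambda_g$ is. Then $W_g$ is a Gaussian, and Hudson's theorem [12, Section 4.4] applies. The converse is immediate.

## 4. Strong fields: tails heavier than Gaussian

### 4.1. The tail of a window

**Definition 4.1.** A window *has tail $(\beta,I)$*, where $0<\beta\le2$, if $Y/R$ satisfies a large deviation principle as $R\to\infty$, with speed $R^\beta$ and a good rate function $I$ that is finite at some nonzero point.

Informally, $|V_g\gamma|^2\approx e^{-I}$ after local averaging. We have $I(0)=0$, and uniqueness of rate functions gives $I(ty)=t^\beta I(y)$ for $t>0$. Since $I$ is good, it follows that
$$I(y)\ge c|y|^\beta,\qquad\mathbb P(|Y|\ge s)\le Ce^{-cs^\beta}.\tag{4.1}$$

**Remark 4.2.** Finite combinations of Hermite functions have tail $(2,\pi|y|^2)$, since their spectrograms are polynomials times $G$. For $\beta<2$, every continuous $\beta$-homogeneous $I$ that is positive off the origin occurs. So does $I=\pi\kappa|y|^2$ with $\beta=2$ and $0<\kappa<1$.

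For these two cases, take independent standard complex Gaussians $\zeta$ and the Hermite basis $(h_\alpha)$, and set, respectively,
$$g=\sum_{\lambda\in\mathbb Z^d}\zeta_\lambda e^{-I(\lambda)/2}\pi(-\lambda)\gamma,\qquad g=\sum_\alpha\zeta_\alpha(1-\kappa)^{|\alpha|/2}h_\alpha.$$
Then $V_g\gamma(y)$ is a complex Gaussian of variance $e^{-I(y)+o(|y|^\beta)}$. By Borel–Cantelli, almost surely two bounds hold for all large $\lambda\in\mathbb Z^d$. The mass of $|V_g\gamma|^2$ in the unit cube centred at $\lambda$ is at most $|\lambda|^{d+1}$ times its mean, and $|V_g\gamma(\lambda)|^2$ is at least $|\lambda|^{-d-1}$ times its mean. By the sub-mean value inequality in Fock space, that mass is $e^{-I(\lambda)+o(|\lambda|^\beta)}$. So $g/\|g\|$ has the required tail.

For real $\phi\in C_c(\mathbb R^d)$, we write
$$a_\phi(z)=\exp\big(R^\beta\phi(z/R)\big),\qquad\phi^I(x)=\sup_y\big(\phi(x+y)-I(y)\big).$$
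The function $\phi^I$ is also continuous with compact support.

### 4.2. The transport law

**Theorem 4.3.** *Suppose that $g$ has tail $(\beta,I)$ with $\beta<2$. For every real $\phi\in C_c(\mathbb R^d)$,*
$$\lim_{R\to\infty}R^{-d-\beta}\mathcal L_g(a_\phi)=\int\phi^I.$$
*If $I$ is also finite and strictly convex, then $R^{-d}\sum_{z\in\mathcal X_g}\delta_{z/R}$ satisfies a large deviation principle in the vague topology, with speed $R^{d+\beta}$ and rate function*
$$\mu\longmapsto\sup_{\phi\in C_c}\Big(\int\phi\,d\mu-\int\phi^I\,dx\Big).$$

This rate function is Kantorovich's dual expression for the cost of transporting Lebesgue measure to $\mu$, when a displacement $y$ costs $I(y)$.

*Proof.* By Varadhan's lemma, $R^{-\beta}\log\tilde a_\phi(Rx)\to\phi^I(x)$. The left side is bounded in modulus by $\|\phi\|_\infty$. For large $|x|$ and all $R\ge1$, (4.1) gives
$$|\tilde a_\phi(Rx)-1|\le e^{\|\phi\|_\infty R^\beta}\,\mathbb P(|Y|\ge R|x|/2)\le e^{-c|x|^\beta}.$$
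Hence $R^{-d-\beta}\int\log\tilde a_\phi\to\int\phi^I$, and (2.4) yields the upper bound.

For the lower bound, let $\psi(x)=\min_{|y|\le\delta}\phi(x+y)$. Apply (2.4) with $a=a_\phi$, $b=a_\psi$ and $\ell=\delta R$. The error is $O(R^de^{CR^\beta-\delta^2R^2})$, which tends to zero because $\beta<2$. The lower limit is thus at least $\int\psi^I$, and this tends to $\int\phi^I$ as $\delta\to0$.

Now let $I$ be finite and strictly convex. Then $\phi^I$ is locally Lipschitz. If it is differentiable at $x$, every maximizer $y$ in its definition satisfies $\nabla\phi^I(x)\in\partial I(y)$. By strict convexity, there is only one such $y=y(x)$. For $\psi\in C_c$, the envelope theorem and dominated convergence give
$$\frac d{dt}\Big|_{t=0}\int(\phi+t\psi)^I=\int\psi(x+y(x))\,dx.$$
The projective Gärtner–Ellis theorem applies as before. Radon measures form a closed subset of the algebraic dual of $C_c$, so the principle restricts to them. ∎

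### 4.3. Large fluctuations of the number of points

Put $s(n)=\max\{y\cdot n:I(y)\le1\}$ and $\mathsf w=\int_{S^{d-1}}s(n)\,dn\in(0,\infty)$, where $dn$ is surface measure.

**Theorem 4.4.** *Suppose that $g$ has tail $(\beta,I)$ with $\beta<2$, and let $d-1<\alpha<d$. For either sign,*
$$-\log\mathbb P\big(\pm(\mathcal X_g(D_R)-|D_R|)\ge R^\alpha\big)\sim\frac{R^{\alpha+\beta(\alpha-d+1)}}{(1+\beta)\,\mathsf w^\beta}.$$

*Proof.* Let $L=R^{\alpha-d+1}$ and $\tau\in\mathbb R$. For $\rho=R+O(L)$, put $a_\rho=\exp(\tau L^\beta1_{D_\rho})$.

Consider $z=(\rho\pm vL)n$, with $v>0$ and $|n|=1$. Let $p_z$ be the probability that $z+Y$ and $z$ lie on different sides of $\partial D_\rho$. At scale $L$ the ball converges locally to a half-space, because $L/R\to0$. The tail assumption therefore gives
$$L^{-\beta}\log p_z\to-\big(v/s(\mp n)\big)^\beta,$$
with value $-\infty$ if $s(\mp n)=0$. Hence
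$$L^{-\beta}\log\frac{\tilde a_\rho(z)}{a_\rho(z)}=L^{-\beta}\log\big(1-p_z+e^{\pm\tau L^\beta}p_z\big)\to\Big(\pm\tau-\big(v/s(\mp n)\big)^\beta\Big)_+.$$
The left side is bounded in modulus by $|\tau|$, and by $e^{-cv^\beta}$ for large $v$. Integration in polar coordinates gives
$$\int\log\tilde a_\rho=\tau L^\beta|D_\rho|+R^\alpha L^\beta\Big(\frac{\beta\,\mathsf w}{1+\beta}|\tau|^{1+1/\beta}+o(1)\Big).$$

Apply (2.4) with $a=a_R$, $b=a_{R-\operatorname{sgn}(\tau)\delta L}$ and $\ell=\delta L$. The error tends to zero. Letting $\delta\to0$, we obtain
$$\frac{1}{R^\alpha L^\beta}\log\mathbb E\,e^{\tau L^\beta(\mathcal X_g(D_R)-|D_R|)}\to\frac{\beta\,\mathsf w}{1+\beta}|\tau|^{1+1/\beta}.$$
This limit is differentiable, and its Legendre transform is $|x|^{1+\beta}/((1+\beta)\mathsf w^\beta)$. The Gärtner–Ellis theorem concludes the proof. ∎

**Remark 4.5.** In the plane the exponent is $(1+\beta)\alpha-\beta$, which is smaller than the Coulomb exponent $3\alpha-2$ of [10, 14]. It is the exponent of the independently perturbed lattices that Nazarov, Sodin and Volberg used as toy models [19].

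## 5. Strong fields: Gaussian tails

In this section $g$ has tail $(2,\pi\kappa|y|^2)$, with $0<\kappa\le1$. The error in (2.4) is no longer negligible, and the answer changes.

For $\kappa<1$, let $J(y)=\frac{\pi\kappa}{1-\kappa}|y|^2$, and let $\nu$ be the probability measure with density proportional to $e^{-J}$. For $\kappa=1$, put $\nu=\delta_0$ and $\phi^J=\phi$. Then $\mathcal L_\gamma(a*\nu)$ is the logarithmic Laplace functional of the Ginibre ensemble with each point displaced independently according to $\nu$.

**Theorem 5.1.** *If $g$ has tail $(2,\pi\kappa|y|^2)$ with $0<\kappa\le1$, then for every real $\phi\in C_c(\mathbb R^d)$,*
$$\mathcal L_g(a_\phi)=\mathcal L_\gamma(a_\phi*\nu)+o(R^{d+2})=\mathcal L_\gamma(a_{\phi^J})+o(R^{d+2}).$$

### 5.1. A local inequality in Fock space

We identify $z\in\mathbb R^d$ with $z_1-iz_2\in\mathbb C^m$, and each $f\in L^2(\mathbb R^m)$ with its Bargmann transform. Thus $|V_\gamma f(z)|=|f(z)|e^{-\pi|z|^2/2}$. For $\zeta=(u,v)\in\mathbb C^m\times\mathbb C^m$, put
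$$E(\zeta)f(w)=e^{\pi u\cdot w}f(w+v).$$
Up to a phase, $\pi(z)=e^{-\pi|z|^2/2}E(\bar z,-z)$.

Write $f_s(w)=f(\sqrt s\,w)$ for $s\ge0$, and let $f^{(n)}$ be the homogeneous part of $f$ of degree $n$. For $s>0$,
$$\|f_s\|^2=\sum_ns^n\|f^{(n)}\|^2=s^{-m}\int|V_\gamma f(w)|^2e^{-\pi(1/s-1)|w|^2}dw.\tag{5.1}$$
Also $\langle h,f\rangle=\langle h_{1/s},f_s\rangle$ whenever the norms are finite.

Let $q=1-\kappa$. By (5.1) and the tail assumption, $\|g_{1/s}\|<\infty$ for every $s>q$. In particular, $|g(w)|\le C_se^{\pi s|w|^2/2}$. Fix $\rho\in(q,1)$. Using this bound with some $s\in(q,\rho)$, a Gaussian integration gives
$$\|(E(\zeta)g)_{1/\rho}\|\le Ce^{C|\zeta|^2}.\tag{5.2}$$
A shift of $g$ changes neither the ensemble nor the tail, so we assume that $g(0)\ne0$.

The main difficulty is to rule out cancellations in $V_gf$. The following lemma does this.

**Lemma 5.2.** *Let $\epsilon,M>0$. For all sufficiently large $R$, and all $f$,*
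$$\|f_q\|\le e^{\epsilon R^2}\|V_gf\|_{L^2(D_{\epsilon R})}+e^{-MR^2}\|f_\rho\|.$$

*Proof.* Normalize $\|f_\rho\|=1$. The function $\Phi(\zeta)=\langle E(\zeta)g,f\rangle$ is entire on $\mathbb C^d$, and
$$|\Phi(\zeta)|\le Ce^{C|\zeta|^2},\qquad|\Phi(\bar z,-z)|=e^{\pi|z|^2/2}|V_gf(z)|.$$
Let $\Phi^*(\ell)=\max_{|\zeta|\le\ell}|\Phi(\zeta)|$. As $\epsilon$ and $M$ are arbitrary, it suffices to prove the following for large $R$, uniformly in $f$.

(a) For some $\delta\in(0,\epsilon)$, we have $\Phi^*(\delta R)\le e^{\epsilon R^2}\|V_gf\|_{L^2(D_{\delta R})}+e^{-MR^2}$.

(b) For every $\delta>0$, we have $\|f_q\|\le e^{\epsilon R^2}\Phi^*(\delta R)+e^{-MR^2}$.

**Proof of (a).** There is $C_0=C_0(d)>1$ such that every polynomial $P$ on $\mathbb C^d$ of degree at most $k$, with $k\ge1$, satisfies
$$\max_{|\zeta|\le\ell}|P(\zeta)|\le C_0^k\Big(\ell^{-d}\int_{D_\ell}|P(\bar z,-z)|^2dz\Big)^{1/2}.$$
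Indeed, $z\mapsto(\bar z,-z)$ extends from $\mathbb R^d$ to a complex linear automorphism of $\mathbb C^d$. After scaling to $\ell=1$, expand in Legendre polynomials on a cube inside $D_1$. On bounded sets, these grow at most exponentially with the degree.

Let $P$ be the Taylor polynomial of $\Phi$ of degree $k=\lceil\eta R^2\rceil$, and suppose that $\theta=2\delta/\sqrt\eta\le1/2$. Cauchy's estimates on the ball of radius $\sqrt k$ give $|\Phi-P|\le C(e^C\theta)^k$ for $|\zeta|\le2\delta R$. Thus, for large $R$,
$$\Phi^*(\delta R)\le C_0^ke^{\pi\delta^2R^2/2}\|V_gf\|_{L^2(D_{\delta R})}+C'(C_0e^C\theta)^k.$$
Choose $\eta$ with $\eta\log C_0<\epsilon/2$, and then choose $\delta$ small enough. This proves (a).

**Proof of (b) when $q=0$.** Let $k=\lfloor\delta^2R^2/d\rfloor$ and
$$h(w)=\sum_{|\alpha|\le k}\frac{(-w)^\alpha\,\partial^\alpha g(w)}{\alpha!}.$$
We have $\partial_u^\alpha\partial_v^\alpha\Phi(0)=\pi^{|\alpha|}\langle w^\alpha\partial^\alpha g,f\rangle$ and $\alpha!\le k^{|\alpha|}$. Cauchy's estimates on the polydisc of radius $\sqrt k$ therefore give
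$$|\langle h,f\rangle|\le(k+1)^m\Phi^*(\delta R).$$

By Euler's identity, $h=\sum_nc_ng^{(n)}$ with $c_n=\sum_{j\le k}(-1)^j\binom nj$. Here $c_0=1$, $c_n=0$ for $1\le n\le k$, and $|c_n|\le2^n$. So
$$\big|\langle h,f\rangle-g(0)\overline{f(0)}\big|\le\sum_{n>k}2^n\rho^{-n/2}\|g^{(n)}\|.$$
Since $\|g^{(n)}\|\le C_ss^{n/2}$ for every $s>0$, the right side decays faster than every exponential in $k$. As $\|f_0\|=|f(0)|$ and $g(0)\neq0$, (b) follows.

**Proof of (b) when $q>0$.** We may assume that $\|f_q\|\ge e^{-MR^2}$. Let $q<s\le(q+\rho)/2$. Then $|f_s(w)|\le e^{\pi s|w|^2/(2\rho)}$. Hence there is $A$, independent of $s$ and $f$, such that for large $R$
$$\int_{|w|>AR}|V_\gamma f_s|^2\le\tfrac12e^{-2MR^2}\le\tfrac12\|f_s\|^2.$$

Put $h=g_{1/s}$ and $\sigma=\sqrt q\,\delta/4$. For $|z|\le2\sigma R$,
$$|V_hf_s(z)|=e^{-\pi|z|^2/2}\big|\Phi(\sqrt s\,\bar z,-z/\sqrt s)\big|\le\Phi^*(\delta R).$$
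Integrating (2.3) for the pair $f_s,h$ over $D_{\sigma R}$, we obtain
$$\tfrac12\|f_s\|^2\inf_{|z|\le AR}\int_{z+D_{\sigma R}}|V_h\gamma|^2\le|D_{2\sigma R}|\,\Phi^*(\delta R)^2+C_se^{-\sigma^2R^2}\|f_s\|^2.\tag{5.3}$$

Now $|V_h\gamma(y)|^2=|V_g\gamma(y/\sqrt s)|^2e^{\pi(1/s-1)|y|^2}$. Apply the large deviation lower bound to small balls around the points of a finite $\sigma/2$-net of $\overline{D_A}$, dilated by $1/\sqrt s$. This shows that the infimum in (5.3) is at least
$$\exp\big(-\pi(1-q/s)A^2R^2-o(R^2)\big).$$
Fix $s$ so close to $q$ that $\pi(1-q/s)A^2<\min(\epsilon,\sigma^2)$. The last term of (5.3) can then be absorbed on the left. Since $\|f_q\|\le\|f_s\|$, this proves (b). ∎

### 5.2. Proof of Theorem 5.1

For positive operators depending on $R$, write $S\preceq T$ if, for every $\epsilon>0$, we have $S\le e^{\epsilon R^2}T$ for large $R$. We first show that
$$T^g_{a_\phi}\preceq T^\gamma_{a_{\phi^J}}\preceq T^g_{a_\phi}.\tag{5.4}$$

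For $0\le s<1$, consider the quadratic form
$$\mathcal B_s(f)=\int a_\phi(z)\,\|(\pi(z)^*f)_s\|^2dz.$$
For $s=0$, this is the form of $T^\gamma_{a_\phi}$. For $s>0$, put $J_s(y)=\pi(1/s-1)|y|^2$, so that $J_q=J$ when $q>0$. By (5.1), $\mathcal B_s$ is the form of $T^\gamma$ with symbol $s^{-m}a_\phi*e^{-J_s}$. By Laplace's method and the uniform continuity of $\phi$, this symbol equals $e^{o(R^2)}a_{\phi^{J_s}}$, uniformly on $\mathbb R^d$. In the same way, $a_\phi*\nu=e^{o(R^2)}a_{\phi^J}$.

For $s>q$, we have $|V_gf(z)|\le\|g_{1/s}\|\,\|(\pi(z)^*f)_s\|$. Since $\phi^{J_s}\to\phi^J$ uniformly as $s\downarrow q$, the first half of (5.4) follows.

For the second half, apply Lemma 5.2 to $\pi(z)^*f$, square, and integrate against $a_\phi$. As $\int\|(\pi(z)^*f)_\rho\|^2dz=C\|f\|^2$, we get
$$\mathcal B_q(f)\le2e^{2\epsilon R^2}\int(a_\phi*1_{D_{\epsilon R}})\,|V_gf|^2+Ce^{(\|\phi\|_\infty-2M)R^2}\|f\|^2.$$
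If $\omega$ is the modulus of continuity of $\phi$, then $a_\phi*1_{D_{\epsilon R}}\le|D_{\epsilon R}|e^{\omega(\epsilon)R^2}a_\phi$. For $M>\|\phi\|_\infty$, the last term is at most $C\langle T^g_{a_\phi}f,f\rangle$. This proves (5.4).

It remains to pass to determinants. Let $T$ be any of $T^g_{a_\phi}$, $T^\gamma_{a_\phi*\nu}$ and $T^\gamma_{a_{\phi^J}}$, and let $a$ be its symbol. Then $T\ge\lambda:=e^{-\|\phi\|_\infty R^2}$. For a large constant $A$, we have $\int_{|z|>AR}|a-1|=o(\lambda)$.

Let $\Pi$ be the projection onto the polynomials of degree at most $NR^2$. By (5.2),
$$\|(1-\Pi)\pi(z)g\|\le C\rho^{NR^2/2}e^{C|z|^2},$$
and the same holds for $\gamma$. The operator $T-1$ is the integral of $a(z)-1$ against the rank-one projections onto the shifted windows. So, for a fixed large $N$, the operator $T'=\Pi T\Pi+1-\Pi$ differs from $T$ by $o(\lambda)$ in trace norm. Since $T'\ge\lambda$ too, (2.2) gives $\log\det T=\log\det T'+o(1)$.

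The rank of $\Pi$ is $O(R^d)$. By (5.4), the three compressions $\Pi T\Pi$ agree up to factors $e^{o(R^2)}$. Their log-determinants therefore differ by $o(R^{d+2})$. ∎

## 6. Holes and higher Landau levels

### 6.1. Hole probabilities

Write $\mathcal H_g(\Omega)=-\log\mathbb P(\mathcal X_g(\Omega)=0)$. For a nonempty bounded open convex set $\Omega\subset\mathbb R^2$, Adhikari and Reddy [2, Theorem 6] proved that $R^{-4}\mathcal H_\gamma(R\Omega)$ converges to a positive constant, given by a logarithmic energy problem. In our normalization, this constant is $\pi^2/4$ for the unit disc.

**Theorem 6.1.** *Let $\Omega\subset\mathbb R^d$ be nonempty, bounded, open and convex.*

*(i) If $g$ has tail $(\beta,I)$ with $\beta<2$, then*
$$\mathcal H_g(R\Omega)\sim R^{d+\beta}\int_\Omega\inf\{I(y):x+y\notin\Omega\}\,dx.$$

*(ii) If $d=2$ and $g$ has tail $(2,\pi|y|^2)$, then $\mathcal H_g(R\Omega)\sim\mathcal H_\gamma(R\Omega)$.*

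*(iii) If $d=2$ and $g$ has tail $(2,\pi\kappa|y|^2)$ with $0<\kappa\le1$, then*
$$\mathcal H_g(D_R)\sim\frac{\pi^2}{12}\,\kappa(2+\kappa)\,R^4.$$

*Proof.* We first show that, in all three cases and for large $R$,
$$1-T^g_{1_{D_R}}\ge e^{-CR^\beta}.\tag{6.1}$$

If $\beta<2$, use the inequality $1_{D_R^c}\ge1_{D_{2R}^c}*G-Ce^{-R^2}$. By Lemma 2.1, the left side of (6.1) is at least
$$\inf_z\mathbb P(z+Y\notin D_{2R})-Ce^{-R^2}.$$
Choose $y_0$ with $|y_0|=7$ and $I(y_0)<\infty$. A ball of radius $2R$ misses one of the sets $D_R$ and $Ry_0+D_R$, and $Y$ lies in each of them with probability at least $e^{-CR^\beta}$. This gives (6.1).

If $\beta=2$, take $\phi=-14\chi$, with $\chi$ continuous and $1_{D_1}\le\chi\le1_{D_2}$. Then $a_{\phi^J}\ge1_{D_{2R}^c}$. The operator $T^\gamma_{1_{D_{2R}^c}}$ is diagonal on monomials, with eigenvalues at least $e^{-4\pi R^2}$. By (5.4), $T^g_{a_\phi}\ge e^{-13R^2}$. Since $a_\phi\le1_{D_R^c}+e^{-14R^2}$, we again obtain (6.1).

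By stationarity, assume that $0\in\Omega$. Fix $t>1$, and let $\phi=-M\chi$ with $\chi$ continuous and $1_\Omega\le\chi\le1_{t\Omega}$. Then
$$1_{(tR\Omega)^c}\le a_\phi\le1_{(R\Omega)^c}+e^{-MR^\beta}1_{R\Omega}.$$
For large $M$, (2.2) and (6.1) yield
$$\mathcal H_g(R\Omega)-o(1)\le-\mathcal L_g(a_\phi)\le\mathcal H_g(tR\Omega).\tag{6.2}$$

(i) The function $c_\Omega(x)=\inf\{I(y):x+y\notin\Omega\}$ is bounded and vanishes outside $\Omega$. For large $M$, we have $c_\Omega\le-\phi^I\le c_{t\Omega}$. Also, $\int c_{t\Omega}=t^{d+\beta}\int c_\Omega$. Combine Theorem 4.3 with (6.2), and let $t\downarrow1$.

(ii) Apply (6.2) to both $g$ and $\gamma$. By Theorem 5.1,
$$\mathcal H_\gamma(R\Omega/t)-o(R^4)\le\mathcal H_g(R\Omega)\le\mathcal H_\gamma(tR\Omega)+o(R^4).$$
The claim follows from the result of [2] as $t\downarrow1$.

(iii) By (ii), we may assume that $\kappa<1$. Put $b=\kappa/(1-\kappa)$ and $\Omega=D_1$. For large $M$,
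$$\pi b(1-|x|)_+^2\le-\phi^J(x)\le\pi b(t-|x|)_+^2.$$
By Theorem 5.1 and (6.2), it suffices to evaluate $\mathcal L_\gamma(a)$ for $a(z)=e^{-\pi b(R-|z|)_+^2}$. The eigenvalues of $T^\gamma_a$ are
$$\lambda_n=\frac{\pi^n}{n!}\int a(z)|z|^{2n}e^{-\pi|z|^2}dz,\qquad n\ge0.$$
When $n/(\pi R^2)\to\sigma>0$, Laplace's method gives
$$-\frac{\log\lambda_n}{\pi R^2}\to e(\sigma):=\min_{v>0}\Big(v^2-\sigma-\sigma\log\frac{v^2}\sigma+b(1-v)_+^2\Big).$$
The left side lies in $[0,b]$, and $e(\sigma)=0$ for $\sigma\ge1$. Moreover, $1-\lambda_n$ is at most the probability that a Poisson variable of mean $\pi R^2$ exceeds $n$. So the indices $n\ge2\pi R^2$ contribute $o(1)$, and
$$-R^{-4}\mathcal L_\gamma(a)\to\pi^2\int_0^1e(\sigma)\,d\sigma.$$

For $0<\sigma<1$, the unique minimizer $v\in(\kappa,1)$ solves $\sigma=v(v-\kappa)/(1-\kappa)$. Therefore
$$\frac d{db}\int_0^1e\,d\sigma=\int_0^1(1-v)^2d\sigma=\frac2{1-\kappa}\int_\kappa^1v(v-\kappa)(1-v)\,dv=\frac{(1-\kappa)^2(1+\kappa)}6.$$
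Since $db/d\kappa=(1-\kappa)^{-2}$, and $e=0$ when $b=0$, we conclude that $\int_0^1e\,d\sigma=\kappa(2+\kappa)/12$. ∎

**Remark 6.2.** At $\beta=2$, the formula in (i) would give $\pi^2\kappa/6$ for the disc. The true constant exceeds this by $\pi^2\kappa^2/12$. So the restriction $\beta<2$ in the transport law cannot be removed.

### 6.2. The higher Landau levels

For $d=2$, the Hermite window $h_r$ gives the pure Landau level of order $r$ [1].

**Corollary 6.3.** *In the Landau level of order $r$, Theorem 3.1 and Corollary 3.2 hold with*
$$\Lambda_{h_r}(p)=\frac{|p|^2}{8\pi}+\log L_r^0\Big(-\frac{|p|^2}{4\pi}\Big),$$
*where $L_r^0$ is the Laguerre polynomial. In contrast, the free energy in a potential $R^2\phi(\cdot/R)$ with $\phi\in C_c$, and the cost $\mathcal H_{h_r}(R\Omega)$ of a bounded open convex hole, agree with those of the Ginibre ensemble up to $o(R^4)$.*

*Proof.* Continue analytically in $\zeta$ the classical formula [11]
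$$\langle e^{2\pi iA_\zeta}h_r,h_r\rangle=L^0_r(\pi\,\zeta\cdot\zeta)\,e^{-\pi\zeta\cdot\zeta/2}.$$
For the second assertion, $h_r$ has tail $(2,\pi|y|^2)$, so Theorems 5.1 and 6.1(ii) apply. ∎

For small $p$, we have $\Lambda_{h_r}(p)\sim(2r+1)|p|^2/8\pi$, which matches the bulk variance found by Haimi and Wennman [13]. For large $p$, we have $\Lambda_{h_r}(p)\sim|p|^2/8\pi$. A higher Landau level is thus $2r+1$ times as polarizable as the Ginibre ensemble in weak fields, and becomes equally stiff in strong ones. The Laguerre term describes the whole crossover.

## 7. Conclusions

The WH ensembles of [1] share the order of their number variance, but their large deviations depend on the window. For windows with superexponential decay, bounded fields act within the family by tilting the window. The corresponding energy is built from the Wigner distribution, and it is quadratic only for Gaussians.

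In stronger fields, and for windows with a regular tail of exponent $\beta<2$, electrostatics gives way to optimal transport. Every hole exponent strictly between $d$ and $d+2$ occurs in this way. Isotropic Gaussian tails combine the two mechanisms, and the Landau levels lie at the Coulomb endpoint. The strong-field results do not cover anisotropic Gaussian tails, or windows whose tail obeys no large deviation principle.
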